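\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\eps{\varepsilon}
\def\X{\mathscr{X}}
\def\Q{\mathcal{Q}}
\def\kk{\mathsf{k}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{\LARGE \bf Sectional Curvature via Three-Marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coarse scalar curvature of Asoodeh, Gao and Evans extends Ollivier's coarse Ricci curvature from edges to hyperedges by means of multi-marginal optimal transport. We determine its leading term for every finite configuration of nearby points on a Riemannian manifold. The answer is a weighted mean of Ricci curvatures, with one family of exceptions, which contains every triangle whose angles are less than $2\pi/3$. For these configurations a second term of the same order appears. It is a piecewise linear function of a \emph{sectional} curvature, and we compute its coefficients in closed form for small equilateral triangles. It follows that hyperedges with three vertices determine the whole Riemann tensor, while edges detect only the Ricci tensor. It also follows that the expected curvature of a random hyperedge with $n$ vertices is consistent for scalar curvature if and only if $n\neq3$.
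\end{abstract}

\section{Introduction}
A hypergraph records interactions among groups of vertices, where a graph records only pairs. A basic question about any invariant of hypergraphs is therefore whether it contains information that its pairwise counterpart misses. We study this question for curvature, in the setting where it can be compared with classical geometry.

Ollivier \cite{Ollivier} defined the coarse Ricci curvature of two points by comparing their distance with the cost of transport between random walks started at them. For the uniform walk on $\eps$-balls of a $d$-dimensional Riemannian manifold, its leading term is $\eps^2\Ric(v,v)/(2(d+2))$. Asoodeh, Gao and Evans \cite{AGE} extended the definition to $n$ points, using the sum of the distances to a median as the cost of a multi-marginal transport problem. For large hyperedges filling a small ball, they bounded this \emph{coarse scalar curvature} from below in terms of scalar curvature and conjectured the reverse bound. Their proof sends each of the $n$ walks separately to the walk started at the median.

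Later consistency results concern pairs of points. Ollivier's curvature of random geometric graphs converges to Ricci curvature \cite{HLTK,GW}, and a weighted sum of edge curvatures converges to scalar curvature \cite{HB}. Other hypergraph curvatures have been built by aggregating two-marginal distances \cite{CDR} or from a nonlinear Laplacian \cite{IKTU}. To our knowledge, the leading term of the multi-marginal curvature has not been identified even for three points.

We find this term for every $n$ and every configuration (Theorem~\ref{thm:main}). The transport used in \cite{AGE} is optimal to order $\eps^2$ unless the points form what we call a \emph{tripod}. For tripods it can be improved, and the improvement measures sectional curvature. For instance, place three points at distance $o(\eps)$ from $p$, symmetrically in a tangent plane $\Pi$ of sectional curvature $K$. With $K_\pm=\max\{\pm K,0\}$, their coarse scalar curvature is
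\begin{equation}\label{eq:intro}
\frac{\eps^2}{2(d+2)}\left[\frac12\tr_\Pi\Ric+\frac{3\sqrt3}{4\pi}\,K_++\Big(\frac{\sqrt3}{\pi}-\frac13\Big)K_-+o(1)\right].
\end{equation}
In particular, the curvature of triples is nonlinear in the Riemann tensor and is sensitive to its Weyl part.

The mechanism can be seen on a regular hexagon. In the plane, its six spokes and its six sides have the same total length and use the same three directions. Three transports running in these directions can trade spokes for sides at no cost. On a curved surface the tie is broken: the sides are shorter if $K>0$, and the spokes are shorter if $K<0$. The extra terms in \eqref{eq:intro} record the largest possible amount of such trading.

Several ingredients come from earlier work. Our estimate along a single geodesic follows \cite{Ollivier}. The minimal flow formulation of Wasserstein medians is developed in \cite{CCE}, which also treats translates of one measure in Euclidean space. The trades are the familiar null functions of tomography with finitely many directions \cite{SSW}, and their absence at the relevant order for four directions is a standard fact about ridge polynomials \cite{Pinkus}. The constraints on the trades are the continuum form \cite{NS} of the hive inequalities of Knutson and Tao \cite{KT}. A similar selection of extremal convex functions by the sign of curvature occurs in Tobasco's theory of wrinkled shells \cite{Tobasco}. Sectional curvature bounds have previously been characterized through two-marginal transport of lower-dimensional measures by Ketterer and Mondino \cite{KM}; here all the measures are uniform on balls.

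Section~\ref{sec:general} proves the general expansion. Section~\ref{sec:equilateral} computes the constants in \eqref{eq:intro} and recovers the Riemann tensor. Examples are given in Section~\ref{sec:examples}, and random hyperedges are treated in Section~\ref{sec:random}. Section~\ref{sec:conclusion} lists open questions.

\section{Coarse Scalar Curvature of Finite Configurations}\label{sec:general}

\subsection{Notations}
Throughout, $(M,g_M)$ is a smooth, complete, connected Riemannian manifold of dimension $d\ge2$, with distance $d_M$. Base points $p$ range over a fixed compact set, and $T_pM$ is identified with $\R^d$ by an orthonormal frame. If $v,w$ lie in a plane $\Pi\subset T_pM$ of sectional curvature $K(\Pi)$, we write
\[
R(v,w)=K(\Pi)\,|v\wedge w|^2 .
\]
This biquadratic form determines the Riemann tensor. The symbols $\Ric$ and $\Scal$ denote the usual traces, whereas \cite{AGE} uses averages.

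The open Euclidean ball of radius $s$ about $0$ is $B_s$. We put $B=B_1$ and $m=1_B/|B|$. The derivative along a vector $v$ is $\partial_v$. For a compactly supported distribution $\phi$, we write $\int\phi$ for $\langle\phi,1\rangle$.

\subsection{Coarse Scalar Curvature}
Let $m_x^\eps$ be the normalized volume measure on the geodesic ball of radius $\eps$ about $x$.

\begin{definition}[\cite{AGE}]
Let $c(y_1,\dots,y_n)=\min_{z\in M}\sum_id_M(y_i,z)$, and call a minimizer $z$ a \emph{median}. The \emph{coarse scalar curvature} of a configuration $\X=(x_1,\dots,x_n)$ of points, not all equal, is
\[
\kappa_\eps(\X)=1-\frac{W(\X)}{c(\X)},\qquad W(\X)=\min_\pi\int c\,\dd\pi,
\]
where $\pi$ ranges over the couplings of $m^\eps_{x_1},\dots,m^\eps_{x_n}$.
\end{definition}

We will work with the normalized quantity
\[
\kk_\eps(\X)=2(d+2)\,\eps^{-2}\kappa_\eps(\X).
\]
Let $W_1$ be the $L^1$-Wasserstein distance. A \emph{flow} from $\alpha$ to $\beta$ is a compactly supported vector measure $J$ such that $\int\dd f(J)=\int f\,\dd(\beta-\alpha)$ for all smooth $f$. We use two standard results.

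\begin{proposition}[Barycenter formulation \cite{CE,CCE}]\label{prop:bar}
$W(\X)=\min_\nu\sum_iW_1(\nu,m^\eps_{x_i})$, where $\nu$ ranges over the probability measures on $M$.
\end{proposition}

\begin{proposition}[Duality and flows, see {\cite[Ch.~3--4]{Santambrogio}}]\label{prop:flow}
For compactly supported probability measures $\alpha$ and $\beta$,
\[
W_1(\alpha,\beta)=\sup_{\mathrm{Lip}(f)\le1}\int f\,\dd(\beta-\alpha)=\min_J\int|J|,
\]
where $J$ ranges over the flows from $\alpha$ to $\beta$. An optimal flow is obtained by superposing minimizing geodesics along an optimal coupling.
\end{proposition}

\subsection{Stars and Tripods}
It is convenient to describe a configuration as seen from its median.

\begin{definition}[Stars]
A \emph{star} at $p$ consists of directions $u=(u_1,\dots,u_n)$ in $T_pM$, weights $r_i\ge0$ and a size $\tau>0$, such that
\begin{equation}\label{eq:star}
\sum_ir_i=1,\qquad\sum_iu_i=0,\qquad|u_i|\le1,\qquad|u_i|=1\ \text{ if }r_i>0.
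\end{equation}
Its configuration at scale $\eps$ is $x_i=\exp_p(\eps\tau r_iu_i)$.
\end{definition}

If all $x_i$ are within a small distance $s$ of $p$, every median is within $2s$ of $p$, and $\sum_id_M(x_i,\cdot)$ is geodesically convex there. The conditions on $u$ in \eqref{eq:star} say that $0$ is a subgradient of this function at $p$. Hence, when $\eps\tau$ is small, $p$ is a median and $c(\X)=\eps\tau$. Conversely, every nonconstant configuration of small diameter is the configuration of a star at any of its medians.

\begin{definition}[Tripods]
The directions $u$ form a \emph{tripod} if there are pairwise nonparallel unit vectors $e_1,e_2,e_3$ such that every $u_i$ is one of the $\pm e_a$, and
\[
w_a:=\#\{i:u_i=e_a\}-\#\{i:u_i=-e_a\}>0,\qquad a=1,2,3.
\]
\end{definition}

For a tripod we have $\sum_aw_ae_a=0$, so the $e_a$ span a plane $\Pi$. We write
\[
\gamma=\frac{|w_1e_1\wedge w_2e_2|^2}{w_1w_2w_3},\qquad\partial_a=\partial_{e_a},\qquad\partial_{123}=\partial_1\partial_2\partial_3 .
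\]
If $u_i=\pm e_a$ and $\{a,b,c\}=\{1,2,3\}$, put $D_i=\pm\partial_b\partial_c$, so that $\partial_{u_i}D_i=\partial_{123}$. For $n=3$, a tripod consists of three unit vectors at angles $2\pi/3$, and $\gamma=3/4$. Every small geodesic triangle with all angles less than $2\pi/3$ gives a tripod with positive weights.

\begin{definition}[Tripod coefficients]
Fix a tripod, weights $r$ and $\tau\ge0$. A compactly supported real distribution $\phi$ on $\R^d$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\tau\,\partial_{123}\phi\ge-m\quad\text{and}\quad D_i\phi\ge-\sigma_i\ \text{ for all }i,\qquad\text{where }\ \sigma_i(x)=\int_0^{r_i}m(x-\tau su_i)\,\dd s.
\end{equation}
We define
\[
\Lambda_\pm(r,\tau)=2(d+2)\,\gamma\,\sup\Big\{\mp\int\phi\ :\ \phi\text{ admissible}\Big\}.
\]
\end{definition}

These coefficients are Euclidean quantities and do not depend on $M$.

\begin{lemma}\label{lem:adm}
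(a) The numbers $\Lambda_\pm(r,\tau)$ are finite and nonnegative. They are positive if and only if all $r_i$ are positive.

(b) Let $\phi$ be admissible, let $0<\lambda<\lambda'<1$, and put $m'=1_{B_{\lambda'}}/|B|$. There is $\psi\in C_c^\infty(\R^d)$ with $\int\psi=\lambda^{d+4}\int\phi$ and
\begin{equation}\label{eq:strict}
\tau\,\partial_{123}\psi\ge-\lambda m',\qquad D_i\psi(x)\ge-\lambda\int_0^{\lambda r_i}m'(x-\tau su_i)\,\dd s.
\end{equation}
If $\tau=0$, then $\psi$ is supported in $\overline{B_{\lambda'}}$.
\end{lemma}

\begin{proof}
(a) Fix $i$, and choose squares $Q_\pm$ of linear forms with $D_iQ_\pm=\pm1$. For admissible $\phi$,
\[
\pm\int\phi=\langle D_i\phi,Q_\pm\rangle\ge-\int Q_\pm\sigma_i .
\]
Since $\phi=0$ is admissible, $\Lambda_\pm$ is finite and nonnegative, and it vanishes if $r_i=0$. If all $r_i>0$, then $m$ and the $\sigma_i$ have a positive lower bound on $B_{1/2}$. Small bump functions of either sign are then admissible.

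(b) The distribution $\lambda^4\phi(x/\lambda)$ has the required integral and satisfies \eqref{eq:strict} with $B_\lambda$ in place of $B_{\lambda'}$. Let $\psi$ be its convolution with a nonnegative mollifier supported in $B_{\lambda'-\lambda}$.

Suppose $\tau=0$. Each $e_a$ occurs among the $u_i$, so $\partial_a\partial_b\psi\ge0$ outside $\overline{B_{\lambda'}}$ for $a\ne b$. For $v=\sum_at_aw_ae_a$, the relation $\sum_aw_ae_a=0$ gives
\[
\partial_v^2\psi=-\sum_{a<b}(t_a-t_b)^2w_aw_b\,\partial_a\partial_b\psi .
\]
Thus $\psi$ is concave on every line parallel to $\Pi$ that misses $\overline{B_{\lambda'}}$. Having compact support, it vanishes on these lines, and they cover the complement of $\overline{B_{\lambda'}}$.
\end{proof}

The special role of tripods has an algebraic source. Let $\Q$ be the space of cubic forms on $\R^d$, and let $\Q_v=\{q\in\Q:\partial_vq=0\}$. Given a star, define
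\[
P_v(x)=-\tfrac16\langle v,x\rangle R(v,x),\qquad P=\sum_iP_{u_i}\in\Q .
\]

\begin{lemma}\label{lem:cubic}
(a) If four of the $u_i$ are nonzero and pairwise nonparallel, then $\sum_i\Q_{u_i}=\Q$.

(b) If $u$ is a tripod, then $\partial_{123}P=\gamma K(\Pi)$.
\end{lemma}

\begin{proof}
(a) Use the inner product $(q,q')=q(\partial)q'$ on forms of equal degree. The adjoint of $\partial_v$ is multiplication by $\langle v,x\rangle$, so $\Q_v^\perp$ consists of the cubics divisible by $\langle v,x\rangle$. A cubic with four nonproportional linear factors is zero.

(b) Since $P_{-v}=-P_v$, we have $P=\sum_aw_aP_{e_a}$. The constant $\partial_{123}P$ can be computed on $\Pi$. Orient $\Pi$ and regard wedge products as scalars. Then $P_{e_a}=-\frac K6\langle e_a,x\rangle(e_a\wedge x)^2$ on $\Pi$, and
\[
\partial_{123}P_{e_a}=-\tfrac K3(e_a\wedge e_b)(e_a\wedge e_c).
\]
The relation $\sum_aw_ae_a=0$ gives $w_a(e_a\wedge e_b)(e_a\wedge e_c)=-\gamma$ for each $a$. Sum over $a$.
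\end{proof}

\subsection{Transport along the Legs of a Star}
Fix $T>0$ and consider stars with $\tau r_i\le T$ for all $i$. In the estimates of this subsection and the next, we use the metric $g=\eps^{-2}g_M$ and its normal coordinates at $p$. This leaves $\kappa_\eps$ unchanged. The walks now have radius $1$, the points are $x_i=\tau r_iu_i$, and $c(\X)=\tau$. On any fixed bounded set,
\begin{equation}\label{eq:metric}
|\xi|_g^2=|\xi|^2-\tfrac{\eps^2}3R(\xi,x)+O(\eps^3|\xi|^2)
\end{equation}
for a vector $\xi$ at $x$. The measure $\mu:=m_p^\eps$ has density $(1+O(\eps^2))m$.

Let $\Phi^i_t(y)$ be obtained by parallel transport of $y\in B$ along the geodesic $t\mapsto tu_i$, followed by the exponential map. The Christoffel symbols of $g$ and their derivatives are $O(\eps^2)$. Hence, for bounded $t$,
\begin{equation}\label{eq:Phi}
\Phi^i_0(y)=y,\qquad\Phi_t^i(y)=y+tu_i+O(\eps^2)\quad\text{in $C^1$ with respect to $(t,y)$}.
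\end{equation}
Define measures $\mu_i$, densities $\sigma_i^\eps$ and a number $S$ by
\[
\mu_i=(\Phi^i_{\tau r_i})_\#\mu,\qquad\sigma_i^\eps\,\dd x=\int_0^{r_i}(\Phi^i_{\tau s})_\#\mu\,\dd s,\qquad S=\tau\Big(1-\frac{\eps^2}{2(d+2)}\sum_ir_i\Ric(u_i,u_i)\Big).
\]
The next lemma is a form of Ollivier's computation. Its errors are proportional to $\tau$, which will allow $\tau$ to tend to zero at any rate.

\begin{lemma}\label{lem:leg}
Let $f_i=\langle u_i,x\rangle+\eps^2(P_{u_i}-q_i)$, where the $q_i\in\Q_{u_i}$ have bounded coefficients. The following estimates hold on bounded sets, with constants independent of $n$ and of the star.

(a) The total variation of $\mu_i-m^\eps_{x_i}$ is $O(\tau r_i\eps^3)$. There is a flow $J_i=\tau\sigma_i^\eps\xi_i\,\dd x$ from $\mu$ to $\mu_i$ with $\xi_i=u_i+O(\eps^2)$.

(b) $|\dd f_i|_g\le1+O(\eps^3)$. If $|u_i|=1$ and $\xi=u_i+O(\eps^2)$, then $\dd f_i(\xi)=|\xi|_g+O(\eps^3)$.

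(c) $\sum_i\int f_i\,\dd(\mu_i-\mu)=S+O(\tau\eps^3)$.
\end{lemma}

\begin{proof}
(a) The map $\Phi_t^i$ is a normal chart for the unit ball about $tu_i$. The volume density in this chart is $\Theta(\eps t,\eps y)$, where $\Theta(s,v)$ is a smooth function determined by $g_M$, the frame and $u_i$. For every $s$, it equals $1$ at $v=0$ and has zero gradient in $v$ there. So $\partial_s\Theta=O(|v|^2)$, and the density changes by $O(t\eps^3)$ between times $0$ and $t$. This proves the first claim. Next,
\begin{equation}\label{eq:FTC}
\int f\,\dd(\mu_i-\mu)=\int_0^{\tau r_i}\!\!\int\dd f\big(\partial_t\Phi_t^i(y)\big)\,\dd\mu(y)\,\dd t .
\end{equation}
This defines the flow $J_i$. The vector $\xi_i(x)$ is an average of the velocities $\partial_t\Phi^i_t$ at $x$, so \eqref{eq:Phi} applies.

(b) We have $\partial_{u_i}(P_{u_i}-q_i)=-\frac16|u_i|^2R(u_i,x)$. Inverting \eqref{eq:metric} gives
\[
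|\dd f_i|_g^2=|u_i|^2+\tfrac{\eps^2}3(1-|u_i|^2)R(u_i,x)+O(\eps^3)\le1+O(\eps^3).
\]
If $|u_i|=1$, the $g$-gradient of $f_i$ has length $1+O(\eps^3)$ and makes an angle $O(\eps^2)$ with $\xi$. The cosine of this angle is $1+O(\eps^4)$.

(c) Only indices with $r_i>0$ contribute. The vector $\partial_t\Phi_t^i(y)$ is the value at $s=1$ of the Jacobi field along $s\mapsto\Phi_t^i(sy)$ with initial value $u_i$ and zero initial covariant derivative. The curvature of $g$ is $\eps^2R+O(\eps^3)$, so the Jacobi equation gives
\[
|\partial_t\Phi_t^i(y)|_g=1-\tfrac{\eps^2}2R(u_i,y)+O(\eps^3).
\]
Insert this and (b) into \eqref{eq:FTC}, and use $\int R(u_i,y)m(y)\,\dd y=\Ric(u_i,u_i)/(d+2)$.
\end{proof}

\subsection{The Expansion}

\begin{theorem}\label{thm:main}
Fix directions $u$ in $\R^d$ and $T>0$. Let $\X$ be the configuration at scale $\eps$ of a star $(u,r,\tau)$. As $\eps\to0$, the following hold uniformly in $p$, in the frame, in the weights $r$ allowed by \eqref{eq:star}, and in $0<\tau\le T$.

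(i) If $u$ is not a tripod, then
\[
\kk_\eps(\X)=\sum_ir_i\Ric(u_i,u_i)+O(\eps).
\]

(ii) If $u$ is a tripod spanning the plane $\Pi$, then
\[
\kk_\eps(\X)=\sum_ir_i\Ric(u_i,u_i)+\Lambda_+(r,\tau)K_+(\Pi)+\Lambda_-(r,\tau)K_-(\Pi)+o(1).
\]
The coefficients $\Lambda_\pm$ are continuous in $(r,\tau)$, including at $\tau=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: general bounds.} Let $\widetilde W=\min_\nu\sum_iW_1(\nu,\mu_i)$. Proposition~\ref{prop:bar} and Lemma~\ref{lem:leg}(a) give $W(\X)=\widetilde W+O(\tau\eps^3)$. Therefore
\begin{equation}\label{eq:gain}
\kk_\eps(\X)=\sum_ir_i\Ric(u_i,u_i)+2(d+2)\,G+O(\eps),\qquad G:=\frac{S-\widetilde W}{\tau\eps^2}.
\end{equation}
Taking $\nu=\mu$ and using the flows $J_i$, we get $\widetilde W\le S+O(\tau\eps^3)$ from Lemma~\ref{lem:leg}(b) and (c). Thus $G\ge-O(\eps)$.

Let $\nu_*$ be a minimizer for $\widetilde W$. The $\mu_i$ are supported in $\overline{B_{T+1}}$. Hence $\nu_*$ is supported in $\overline{B_{2T+2}}$, since moving any mass outside this ball to $0$ would lower the cost. All relevant minimizing geodesics thus stay in a fixed bounded set. By duality,
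\[
(1+O(\eps^3))\,\widetilde W\ge\sum_i\int f_i\,\dd(\mu_i-\nu_*)
\]
for the functions $f_i$ of Lemma~\ref{lem:leg}. Together with part (c) of that lemma, this gives
\begin{equation}\label{eq:dual}
G\le\frac1{\tau\eps^2}\int\sum_if_i\,\dd(\nu_*-\mu)+O(\eps).
\end{equation}
Since $\sum_iu_i=0$, we also have
\begin{equation}\label{eq:linear}
\sum_i\int\langle u_i,x\rangle\,\dd(\mu_i-\nu_*)=\sum_i\int\langle u_i,J_i\rangle=\tau(1+O(\eps^2)).
\end{equation}
The functions $\langle u_i,x\rangle$ are $(1+O(\eps^2))$-Lipschitz for $g$. Consequently
\begin{equation}\label{eq:bounded}
\widetilde W=\tau(1+O(\eps^2))\qquad\text{and}\qquad\kk_\eps(\X)=O(1),
\end{equation}
uniformly over all stars with $\tau r_i\le T$.

\emph{Step 2: proof of (i).} By \eqref{eq:dual}, it suffices to arrange that $\sum_if_i=0$. At least one of three cases applies.

\emph{Case A: some $|u_j|<1$.} Take all $q_i=0$ and subtract $\eps^2P$ from $f_j$. We have $\mu_j=\mu$, and the new $f_j$ has $|\dd f_j|_g<1$ for small $\eps$. So \eqref{eq:dual} remains valid.

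\emph{Case B: four of the $u_i$ are nonzero and pairwise nonparallel.} Let $\pr_v$ be the orthogonal projection of $\Q$ onto $\Q_v$. By Lemma~\ref{lem:cubic}(a), the operator
\begin{equation}\label{eq:A}
A=\frac1n\sum_i\pr_{u_i}
\end{equation}
is positive definite. The forms $q_i=\pr_{u_i}A^{-1}(P/n)$ sum to $P$, as required.

\emph{Case C: all $u_i$ are unit vectors, and they lie on at most three lines.} Since $u$ is not a tripod, at most two lines have nonzero net multiplicity. Two nonparallel vectors are independent, so all net multiplicities vanish. The $u_i$ then cancel in antipodal pairs, $P=0$, and we take $q_i=0$.

For later use, note that Cases A and B are open conditions on $u$ and their estimates are locally uniform in $u$. The estimate in Case C is uniform.

\emph{Step 3: the lower bound in (ii).} From now on $u$ is a tripod and $q_i=0$, so $\sum_if_i=\eps^2P$. Consider any sequence $\eps\to0$ along which $(r,\tau)\to(\bar r,\bar\tau)$ and the base points and frames converge. Let $\bar K$ be the limit of $K(\Pi)$. In Steps 3 and 4, admissibility and $\sigma_i$ refer to $(\bar r,\bar\tau)$. We claim that
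\begin{equation}\label{eq:claim}
G\longrightarrow\sup\Big\{-\gamma\bar K\int\phi\ :\ \phi\text{ admissible}\Big\}.
\end{equation}

Fix an admissible $\phi$ and $\lambda<\lambda'<1$, and take $\psi$ from Lemma~\ref{lem:adm}(b). For small $\eps$,
\[
\nu=\mu+\tau\,\partial_{123}\psi\,\dd x
\]
is a probability measure. If $\bar\tau>0$, this follows from \eqref{eq:strict}. If $\bar\tau=0$, it holds because $\psi$ is supported in $B$ and $\tau\to0$.

By \eqref{eq:Phi}, for small $\eps$ and all $s\in[0,1]$, the density of $(\Phi^i_{\tau s})_\#\mu$ is at least $\sqrt\lambda\,m'(x-\bar\tau su_i)$. Also $r_i\ge\lambda\bar r_i$ eventually. So \eqref{eq:strict} gives
\begin{equation}\label{eq:room}
\sigma_i^\eps+D_i\psi\ge(1-\sqrt\lambda)\,\sigma_i^\eps .
\end{equation}
Because $\partial_{u_i}D_i=\partial_{123}$, the measure $J_i'=J_i+\tau(D_i\psi)u_i\,\dd x$ is a flow from $\nu$ to $\mu_i$. We can write
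\[
J_i'=\tau(\sigma_i^\eps+D_i\psi)\,\xi_i'\,\dd x,\qquad\xi_i'=u_i+\frac{\sigma_i^\eps}{\sigma_i^\eps+D_i\psi}(\xi_i-u_i),
\]
with $0/0=0$. By \eqref{eq:room}, $\xi_i'=u_i+O(\eps^2)$, with a constant depending on $\lambda$. Lemma~\ref{lem:leg}(b) now yields
\[
W_1(\nu,\mu_i)\le\int|J_i'|_g=\int\dd f_i(J_i')+O(\tau\eps^3)=\int f_i\,\dd(\mu_i-\nu)+O(\tau\eps^3).
\]
Sum over $i$, integrate by parts, and use Lemma~\ref{lem:cubic}(b):
\[
G\ge\int P\,\partial_{123}\psi-O(\eps)=-\gamma K(\Pi)\lambda^{d+4}\int\phi-O(\eps).
\]
Letting $\eps\to0$ and then $\lambda\to1$ proves the lower bound in \eqref{eq:claim}.

\emph{Step 4: the upper bound in (ii).} Let $\widehat J_i$ be an optimal flow from $\nu_*$ to $\mu_i$, made of minimizing geodesics. Pass to a subsequence along which $G$ tends to its upper limit. By \eqref{eq:bounded}, we may also assume that $\widehat J_i/\tau$ converges weakly to a compactly supported vector measure $Z_i$. Equations \eqref{eq:bounded} and \eqref{eq:linear} give
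\[
\sum_i\int|Z_i|\le1=\sum_i\int\langle u_i,Z_i\rangle .
\]
Hence $Z_i=\rho_iu_i$ for nonnegative measures $\rho_i$. By \eqref{eq:Phi}, $J_i/\tau$ converges weakly to $\sigma_iu_i\,\dd x$. The Euclidean divergence of $\widehat J_i-J_i$ is $\nu_*-\mu$. So $(\nu_*-\mu)/\tau$ converges to a compactly supported distribution $\omega$ with
\begin{equation}\label{eq:omega}
\omega=\partial_{u_i}(\rho_i-\sigma_i)\quad\text{for every }i,\qquad m+\bar\tau\omega\ge0.
\end{equation}

The Fourier--Laplace transform $\widehat\omega(\zeta)$ is entire and vanishes on the three distinct complex hyperplanes $\langle e_a,\zeta\rangle=0$. It is therefore divisible by $\prod_a\langle e_a,\zeta\rangle$. A constant coefficient equation with compactly supported right side has a compactly supported solution exactly when the transform of the right side divided by the symbol is entire \cite[Theorem 7.3.2]{Hormander}. Thus $\omega=\partial_{123}\phi$ for a compactly supported distribution $\phi$, which we may take real.

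The distribution $\rho_i-\sigma_i-D_i\phi$ has compact support and is annihilated by $\partial_{u_i}$, so it is zero. With \eqref{eq:omega}, this shows that $\phi$ is admissible. The coefficients of $P$ converge, say to those of $\bar P$. Then \eqref{eq:dual} gives
\[
\limsup G\le\langle\omega,\bar P\rangle=-\gamma\bar K\int\phi ,
\]
which proves \eqref{eq:claim}.

The sequence was arbitrary. A diagonal argument applied to \eqref{eq:claim} in the space forms of curvature $\pm1$ therefore shows that $\Lambda_\pm$ are continuous. The uniform statement (ii) follows from \eqref{eq:gain}, \eqref{eq:claim} and compactness of the parameter set.
\end{proof}

\section{Equilateral Triples}\label{sec:equilateral}
In this section $n=3$, $u$ is a tripod and $r=(\frac13,\frac13,\frac13)$. The indices $i,j,k$ are always a permutation of $1,2,3$. Identify $\Pi$ with $\R^2$ so that $u_i=e_i$ has polar angle $\theta_i=2\pi(i-1)/3$, and put $s_i(x)=u_i\wedge x$. Then
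\begin{equation}\label{eq:s}
s_1+s_2+s_3=0,\qquad s_i(u_i)=0,\qquad s_i(u_j)s_i(u_k)=s_j(u_k)s_k(u_j)=-\tfrac34 .
\end{equation}
Let $\D$ be the open unit disc. Let $\mathcal H$ be the set of continuous functions $h$ on $\R^2$ that vanish outside $\D$ and satisfy the three inequalities $\partial_j\partial_kh\ge-1_\D$ as distributions. Inside $\D$, these say that $h-|x|^2$ is a continuum hive. The twelve symmetries of the hexagon with vertices $\pm u_i$ permute the three inequalities.

\begin{lemma}\label{lem:hive}
$\displaystyle\sup_{h\in\mathcal H}\int h=\frac{\sqrt3}2-\frac\pi6\quad$ and $\quad\displaystyle\inf_{h\in\mathcal H}\int h=-\frac{3\sqrt3}8$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:adm}(b) with $d=2$ and $\tau=0$, both extrema are unchanged if we restrict to smooth members of $\mathcal H$.

\emph{The supremum.} Put $g_i=\frac43\max\{s_js_k,0\}$. In the coordinates $(s_j,s_k)$, \eqref{eq:s} gives $\partial_j\partial_kg_i=-1_{\{s_js_k>0\}}$. At almost every point, exactly one of the three products $s_js_k$ is positive. Hence
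\begin{equation}\label{eq:certificate}
\int h=-\sum_i\int g_i\,\partial_j\partial_kh
\end{equation}
for all $h\in\mathcal H$; here the derivatives $\partial_j\partial_kh$ are measures. It follows that
\[
\int h\le\sum_i\int_\D g_i=2\int_{\pi/3}^{2\pi/3}\Big(\sin^2\theta-\frac34\Big)\dd\theta=\frac{\sqrt3}2-\frac\pi6 .
\]

For the reverse inequality, let $\chi\in C_c^\infty(\D)$ be radial and radially nonincreasing, with $0\le\chi\le1$. The lines $\R u_i$ cut the plane into six sectors. On the sector spanned by unit vectors $v,v'$, define
\[
h(x)=\int_0^\infty\!\!\int_0^\infty\chi(x+tv+t'v')\,\dd t\,\dd t' .
\]
This function has the symmetries of the hexagon. It is continuous, smooth on each closed sector, and zero outside $\D$.

Consider the sector spanned by $u_2$ and $-u_3$, in whose interior $s_2s_3>0$. There $\partial_2\partial_3h=-\chi$. The vector $N=u_1-u_3$ is an inward normal along the ray $\R_+u_2$, and $\partial_N\chi\le0$ throughout the sector. Therefore
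\[
\partial_1\partial_2h=\partial_2\partial_3h+\partial_N\partial_2h=-\chi-\int_0^\infty\partial_N\chi(x-tu_3)\,\dd t\ge-\chi .
\]
By reflection, $\partial_1\partial_3h\ge-\chi$ as well.

We also have $\partial_Nh\le0$ in this sector. By symmetry, the singular part of the Hessian of $h$ on the line $\R u_i$ is a nonpositive multiple of $\dd s_i\otimes\dd s_i$. There is no mass at the origin, since $\nabla h$ is bounded and piecewise smooth. By \eqref{eq:s}, this singular part adds a nonnegative measure to $\partial_j\partial_kh$ and nothing to the other two mixed derivatives. So $h\in\mathcal H$. Finally, $g_i$ vanishes on $\R u_i$, and $\partial_j\partial_kh=-\chi$ wherever $g_i>0$. Thus \eqref{eq:certificate} gives $\int h=\sum_i\int g_i\chi$. Let $\chi$ increase to $1_\D$.

\emph{The infimum.} Let $H$ be an even $C^1$ function on $[-1,1]$ with
\[
H'(s)=\tfrac43s\quad(0\le s\le\tfrac12),\qquad H'(s)=\tfrac2{\sqrt3}\sqrt{1-s^2}-\tfrac23s\quad(\tfrac12\le s\le1).
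\]
Equivalently, $H'(\sin\alpha)=\frac43\sin\big(\frac13\arcsin(\sin3\alpha)\big)$ for all real $\alpha$. At the point of the unit circle with angle $\theta$, we have $s_i=\sin(\theta-\theta_i)$ and $\sin3(\theta-\theta_i)=\sin3\theta$. So the three numbers $H'(s_i)$ agree. By \eqref{eq:s}, the gradient of $\sum_iH(s_i)$ vanishes on the circle. We can therefore choose the additive constant in $H$ so that
\[
h_*=1_\D\sum_iH(s_i)
\]
is $C^1$ on $\R^2$. Since $H''$ is integrable, the second derivatives of $h_*$ are integrable functions, and
\begin{equation}\label{eq:hstar}
\partial_j\partial_kh_*=\big(\eta(s_i)-1\big)1_\D,\qquad\eta(s)=\Big(\frac32+\frac{\sqrt3}2\frac{|s|}{\sqrt{1-s^2}}\Big)1_{\{|s|>1/2\}} .
\end{equation}
In particular $h_*\in\mathcal H$.

We claim that $f=h-h_*\ge0$ for every smooth $h\in\mathcal H$. This is clear outside $\D$. Suppose first that $x\in\D$ and that two of the $|s_i(x)|$ are at least $\frac12$. The corresponding $s_i(x)$ have opposite signs, since the third has absolute value less than $1$. By symmetry, assume $s_3(x)\ge\frac12$ and $s_2(x)\le-\frac12$. These inequalities persist on the cone $x-\R_+u_2-\R_+u_3$, and within $\D$ they force $|s_1|<\frac12$. By \eqref{eq:hstar}, $\partial_2\partial_3f\ge0$ almost everywhere on the cone. Hence
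\[
f(x)=\int_0^\infty\!\!\int_0^\infty\partial_2\partial_3f(x-tu_2-t'u_3)\,\dd t\,\dd t'\ge0 .
\]
Next, on the open rhombus $\{|s_j|,|s_k|<\frac12\}\subset\D$, equation \eqref{eq:hstar} gives
\[
\partial_i^2f=-\partial_i\partial_jf-\partial_i\partial_kf\le0 .
\]
So $f$ is concave on the chords of this rhombus parallel to $u_i$. If $|s_i|\ge\frac12$ on such a chord, both its endpoints have been treated, and $f\ge0$ on the chord. We now know that $f\ge0$ wherever at least one of $|s_1|,|s_2|,|s_3|$ is at least $\frac12$. This includes the endpoints of all the remaining chords, which proves the claim.

It remains to integrate $h_*$. Using $\partial_2\partial_3s_1^2=-\frac32$ and \eqref{eq:hstar},
\[
\int h_*=-\frac23\Big(4\int_{1/2}^1s^2\eta(s)\sqrt{1-s^2}\,\dd s-\frac\pi4\Big)=-\frac23\Big(\frac\pi4+\frac{9\sqrt3}{16}-\frac\pi4\Big)=-\frac{3\sqrt3}8 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:constants}
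For equilateral triples in any dimension $d\ge2$,
\[
\Lambda_+(r,0)=a_+:=\frac{3\sqrt3}{4\pi}\approx0.413,\qquad\Lambda_-(r,0)=a_-:=\frac{\sqrt3}\pi-\frac13\approx0.218 .
\]
For $\tau\ge9$ we have $\Lambda_+(r,\tau)=\Lambda_-(r,\tau)=b_d/\tau$, where $b_d>0$ depends only on $d$.
\end{theorem}

\begin{proof}
For $\tau=0$, admissibility means $\partial_j\partial_k\phi\ge-1_B/(3|B|)$. Write points as $(x,z)\in\Pi\oplus\Pi^\perp$, and put $\varrho=\sqrt{1-|z|^2}$ for $|z|<1$. By Lemma~\ref{lem:adm}(b), it suffices to bound $\int\phi$ for smooth $\phi$ supported in $B$. Each slice of such a function has the form
\[
\phi(x,z)=\frac{\varrho^2}{3|B|}\,h_z(x/\varrho),\qquad h_z\in\mathcal H .
\]
Conversely, this formula with a fixed $h\in\mathcal H$ defines an admissible function. So the extrema of $\int\phi$ are those of $\int h$ multiplied by $\int\varrho^4\dd z/(3|B|)$. Computing the second moment of $B$ by slices gives $\frac\pi4\int\varrho^4\dd z=|B|/(d+2)$. As $\gamma=\frac34$, we obtain
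\[
\Lambda_\pm(r,0)=\frac2\pi\sup_{h\in\mathcal H}\Big(\mp\int h\Big).
\]
Now apply Lemma~\ref{lem:hive}.

Let $\tau\ge9$. We show that the condition $\nu:=m+\tau\partial_{123}\phi\ge0$ implies the other conditions in \eqref{eq:adm}. The measures $\nu$ and $m$ have the same projection onto each hyperplane $u_i^\perp$. So $|x|^2-\langle x,u_i\rangle^2\le1$ on the support of $\nu$, and summing over $i$ gives $|x|^2\le2$. The compactly supported distribution $\rho=\sigma_i+D_i\phi$ satisfies
\[
\tau\,\partial_{u_i}\rho=\nu-m(\,\cdot-\tau u_i/3).
\]
It is nondecreasing along $u_i$ on $\{\langle x,u_i\rangle<2\}$ and nonincreasing on $\{\langle x,u_i\rangle>\sqrt2\}$. Hence $\rho\ge0$, as claimed.

The remaining condition $\nu\ge0$ depends only on $\tau\phi$. It is preserved by $\phi(x)\mapsto-\phi(-x)$, which reverses the sign of $\int\phi$. This gives the stated form of $\Lambda_\pm$, and $b_d>0$ by Lemma~\ref{lem:adm}(a).
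\end{proof}

We have $\frac13\sum_i\Ric(u_i,u_i)=\frac12\tr_\Pi\Ric$, so Theorems~\ref{thm:main} and \ref{thm:constants} prove \eqref{eq:intro}. The inequality $a_+\ne a_-$ has the following consequence.

\begin{theorem}\label{thm:riemann}
The limits of $\kk_\eps$ on three-point stars at $p$, as $\eps\to0$ and $\tau\to0$, determine the Riemann tensor at $p$. Moreover, let $E_\tau(\Pi)$ be the limit of $\kk_\eps-\frac12\tr_\Pi\Ric$ on equilateral triples in $\Pi$ whose size tends to $\tau$. Then
\begin{equation}\label{eq:K}
K(\Pi)=\frac{2E_0(\Pi)-9b_d^{-1}(a_++a_-)E_9(\Pi)}{a_+-a_-}.
\end{equation}
\end{theorem}

\begin{proof}
We have $E_0=a_+K_++a_-K_-$ and $E_9=b_d|K|/9$, which gives \eqref{eq:K}.

For the first assertion, the stars with $u=(v,-v,0)$ determine $\Ric$, and equilateral stars then determine $E_0$. Suppose that $R$ and $R'$ have the same $\Ric$ and the same $E_0$. Put $\theta=a_+/a_-$. On each plane, $K'$ equals $K$, $-\theta K$ or $-K/\theta$. So the polynomial $(R'-R)(R'+\theta R)(R'+R/\theta)$ in $(v,w)$ vanishes identically, and hence so does one of its factors.

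If $R'\ne R$, it follows that $R'=-tR\ne0$ for some $t>0$. Then $\Ric=0$, so $K$ takes both signs. A plane with $K>0$ gives $a_+=ta_-$, and a plane with $K<0$ gives $a_-=ta_+$. This contradicts $a_+\ne a_-$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Surfaces]
On a surface of Gaussian curvature $K$, pairs of points have $\kk_\eps\to K$. Equilateral triples of diameter $o(\eps)$ have
\[
\kk_\eps\to\Big(1+\frac{3\sqrt3}{4\pi}\Big)K\quad\text{if }K>0,\qquad\kk_\eps\to\Big(\frac43-\frac{\sqrt3}\pi\Big)K\quad\text{if }K<0 .
\]
In Euclidean space, the walk started at a median is always a minimizer in Proposition~\ref{prop:bar} \cite[Example 2.8]{CCE}. For these triples it is not a minimizer once $K\ne0$ and $\eps$ is small. If the median is added as a fourth point, Case A applies and the limit returns to $K$.
\end{example}

\begin{example}[Ricci-flat manifolds]
Let $M$ be Ricci-flat with nonzero Riemann tensor at $p$, as happens on a K3 surface with a Calabi--Yau metric. Every pair of points within $O(\eps)$ of $p$ has $\kappa_\eps=O(\eps^3)$. However, $K(\Pi)\ne0$ for almost every plane $\Pi\subset T_pM$. A fixed three-point star with positive weights in such a plane has $\kappa_\eps\ge C\eps^2$ for some $C>0$ and all small $\eps$. So no mean, minimum or maximum of the curvatures of its pairs reproduces the curvature of the hyperedge to leading order.
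\end{example}

\section{Random Hyperedges and Scalar Curvature}\label{sec:random}
In the $\eps$-neighborhood hypergraph of \cite{AGE}, any set of sample points in a ball of radius $\eps$ is a hyperedge. We now average over hyperedges of a fixed cardinality.

\begin{theorem}\label{thm:random}
Fix $o\in M$ and $n\ge2$, and let $\X$ consist of $n$ independent points with law $m_o^\eps$. Then
\[
\lim_{\eps\to0}\mathbb E\,\kk_\eps(\X)=\frac{\Scal(o)}d+1_{\{n=3\}}\int\big(\alpha_+K_+(\Pi)+\alpha_-K_-(\Pi)\big)\,\dd\Pi .
\]
Here $\dd\Pi$ is the invariant probability measure on the planes in $T_oM$, and $\alpha_\pm>0$ depend only on $d$. In particular, for $n=3$ the limit equals $\Scal(o)/d$ if and only if the Riemann tensor vanishes at $o$.
\end{theorem}

\begin{proof}
Write $x_i=\exp_o(\eps y_i)$. The density of $y=(y_1,\dots,y_n)$ converges uniformly to the uniform density on $B^n$. We have $\tau\le n$, so $\kk_\eps$ is bounded by \eqref{eq:bounded}. It therefore suffices to find the limit of $\kk_\eps$ for almost every fixed $y$. For $n=2$ we use the star at the midpoint, which falls under Case C.

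Let $n\ge3$. Outside a null set, no three $y_i$ are collinear and
\[
\Big|\sum_{i\ne j}\frac{y_i-y_j}{|y_i-y_j|}\Big|\ne1\qquad\text{for every }j.
\]
Then $y$ has a unique Euclidean median $z$, and the rescaled Riemannian medians converge to $z$. If $z=y_j$, the displayed norm is less than $1$. In that case the Riemannian median is $x_j$ for small $\eps$, since otherwise the $n$ unit directions could not sum to zero. In all cases the Riemannian stars, read in frames parallel along the geodesics from $o$, converge to the Euclidean star $(u,r,\tau)$ of $y$.

If $z$ is one of the $y_j$, Case A applies. Suppose it is not, so that all directions are unit vectors. For $n=3$ the stars are tripods. A small rotation of the frames makes their directions equal to $u$, and Theorem~\ref{thm:main}(ii) applies. For $(n,d)=(4,2)$, Case C applies, because four unit vectors in the plane with zero sum form two antipodal pairs.

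For all other $n\ge4$, Case B applies almost surely, by a dimension count. The angles of a tripod are determined by the integers $w_a$. Up to finitely many choices, a tripod configuration is thus given by a center, an orthonormal pair and $n$ lengths. This makes $d+(2d-3)+n<nd$ parameters. A configuration in Case C lies on $\ell\le\min\{3,n/2\}$ lines through a center, and has at most $d+\ell(d-1)+n<nd$ parameters.

Hence $\kk_\eps$ converges almost everywhere to the limit given by Theorem~\ref{thm:main} for the Euclidean star. The law of this star is invariant under the orthogonal group. The matrix $\sum_ir_iu_i\otimes u_i$ has trace $1$, so its mean is $I/d$, which gives the term $\Scal(o)/d$. For $n=3$, on the event that $u$ is a tripod, $\Pi$ is uniform and independent of $(r,\tau)$. This gives the second term with $\alpha_\pm=\mathbb E[\Lambda_\pm(r,\tau);\,u\text{ is a tripod}]$. These constants are positive by Lemma~\ref{lem:adm}(a).
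\end{proof}

\begin{remark}[Large hyperedges]
The error in Case B depends on the star only through bounds on $\max_i\tau r_i$ and on $\|A^{-1}\|$, with $A$ as in \eqref{eq:A}. Suppose that $n\to\infty$ and $\eps\to0$, and that the empirical measures of the $y_i\in B$ converge weakly to $m\,\dd x$. Then the rescaled medians tend to $0$, and $\sum_ir_iu_i\otimes u_i\to I/d$. Also $A$ tends to the spherical average of $\pr_v$, which is positive definite by Lemma~\ref{lem:cubic}(a). Hence $\kk_\eps\to\Scal(o)/d$. So the sectional term is absent for hyperedges that fill a ball, in agreement with the conjecture in \cite{AGE}.
\end{remark}

\begin{remark}[Finite samples]
Let $M$ be closed, and let $V$ be a finite subset containing $\X$. Suppose that a map moving points by at most $\delta\le\eps/2$ sends the normalized volume to the uniform measure on $V$. The preimage of the points of $V$ within $\eps$ of $x$ lies between the balls of radii $\eps-\delta$ and $\eps+\delta$. So the uniform measure on these points is within $O(\delta)$ of $m_x^\eps$ in $W_1$. Restricting medians to $V$ changes $c$ by at most $n\delta$. For fixed $n$, the limits in Theorem~\ref{thm:main} therefore also hold for the curvature computed in the finite metric space $(V,d_M)$, provided $\delta=o(\tau\eps^3)$. For a uniform random sample one may take $\delta=O((\log|V|)^{3/4}|V|^{-1/d})$ with high probability \cite[Theorem 2]{GGHS}.
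\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
We have found the leading term of the coarse scalar curvature for all finite configurations on a Riemannian manifold. It differs from an average of Ricci curvatures exactly for tripods with positive weights in a plane of nonzero sectional curvature. Hyperedges with three vertices thus give a biased estimate of scalar curvature, but they determine the full Riemann tensor.

We have closed forms for $\Lambda_\pm$ only for small equilateral triples; other shapes, and the constant $b_d$, are given by the linear program \eqref{eq:adm}. The proof of Theorem~\ref{thm:main}(ii) gives no rate of convergence. Finally, like the manifold result of \cite{AGE}, our theorems use Riemannian distances. It would be interesting to know whether the sectional term can be detected with the hop distance and the one-step walk of an unweighted hypergraph.

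\end{document}
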